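# Below the Square-Root Barrier: Optimal Incentive-Aware Pricing in Contextual Auctions with Unknown Noise Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that sets reserve prices in repeated contextual second-price auctions may know the shape of the market noise but not its scale. For this setting, Golrezaei, Javanmard and Mirrokni (2020) obtain regret $\tilde O(Nd\sqrt T)$ against $N$ strategic buyers with $d$-dimensional contexts. They also argue that uninformative prices make $\sqrt T$ unimprovable. We show that it can be improved, and we determine by how much. We consider bounded log-concave noise, interior optimal reserves, and policies that observe only whether each bid clears its reserve. For every such noise distribution $F$, the minimax regret is $\Theta(\Psi(T))$, where $\Psi$ is determined by the modulus of continuity of $\arcsin\sqrt F$. For uniform and truncated normal noise, the two examples given in that work, the rate is $T^{1/3}$. Every exponent in $[1/3,1/2]$ occurs for some $F$. The leading term of our upper bound has no logarithmic factor and does not depend on $N$, $d$, the context distribution, or the buyers' discount factor.

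## 1. Introduction

An ad exchange that learns reserve prices from its own sales must protect the learning process from the advertisers who supply the data. Golrezaei, Javanmard and Mirrokni (2020), henceforth GJM, do so by censoring bids to binary outcomes and by reacting to them slowly. When the market noise distribution is known, their CORP policy has polylogarithmic regret. When the noise is known only up to location and scale, their CORP-II policy has regret
$$O\Big(Nd\log(Td)\sqrt T+N^2d\big(1+\log^{-2}(1/\gamma)\big)\log^3T\Big),$$
where $\gamma$ is the buyers' discount factor.

GJM argue that the order $\sqrt T$ is necessary even with one truthful buyer. Demand curves with different scales can cross at the optimal price, so the firm must experiment at other prices. If accuracy $\varepsilon$ costs $\varepsilon^{-2}$ in experiments, the regret is at least of order $\min_\varepsilon\{\varepsilon^{-2}+T\varepsilon^2\}\asymp\sqrt T$. This leads to our question: how much revenue does an unknown noise scale actually cost?

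The answer depends on a feature of the GJM model that this argument overlooks: the noise is bounded. Suppose a buyer's valuation is uniform on an unknown interval. A price above the interval never sells, while a price $\varepsilon$ below its upper end sells with probability of order $\varepsilon$. These cases can be told apart with about $1/\varepsilon$ offers, which suggests regret $\min_\varepsilon\{\varepsilon^{-1}+T\varepsilon^2\}\asymp T^{1/3}$.

For a general noise distribution $F$, define
$$A(z)=\arcsin\sqrt{F(z)},\qquad \omega(\varepsilon)=\sup_{z\in\mathbb R}\{A(z+\varepsilon)-A(z)\}.\tag{1}$$
The function $\varepsilon\,\omega(\varepsilon)$ increases continuously from $0$ to $\infty$. We may therefore define $\varepsilon_T$ and $\Psi$ by
$$\varepsilon_T\,\omega(\varepsilon_T)=T^{-1/2},\qquad \Psi(T)=T\varepsilon_T^2=\omega(\varepsilon_T)^{-2}.\tag{2}$$
Writing $T_\gamma=1/(1-\gamma)$, our results are as follows.

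- **EPIC policy.** We give a policy with regret
$$O\big(\Psi(T)+Nd\log^2T+T_\gamma\log(2NT_\gamma)\big).$$
It does not need to know $T$, $\gamma$ or the context distribution, and it needs no eigenvalue condition on the contexts.

- **Matching lower bound.** For each fixed $N$, every policy that sees only whether bids clear their reserves has regret $\Omega(\Psi(T))$. CORP-II is such a policy. With one buyer, this class consists of all posted-price policies.

- **Classification of noise distributions.** The rate $\sqrt T$ is correct exactly when $f^2/(F(1-F))$ is bounded, where $f$ is the noise density. Some cases are listed below.

| Noise density | Minimax regret |
|---|---|
| Positive at an endpoint (uniform, truncated normal) | $\Theta(T^{1/3})$ |
| Semicircle | $\Theta(T^{3/7})$ |
| Proportional to $(1-z^2)^{a-1}$, with $1\le a\le2$ | $\Theta(T^{a/(a+2)})$ |
| Bounded $f^2/(F(1-F))$ | $\Theta(\sqrt T)$ |

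Section 2 discusses earlier work and Section 3 gives the model. Section 4 presents the policy, Section 5 gives the lower bound and its consequences, and Section 6 concludes. The appendices contain the proofs.

## 2. Related Work

*Dynamic Pricing with Uninformative Prices:* Square-root lower bounds go back to Kleinberg and Leighton (2003). Broder and Rusmevichientong (2012) prove one for parametric demand, and Keskin and Zeevi (2014) prove one for linear demand with additive shocks. GJM appeal to the argument of Broder and Rusmevichientong. That argument concerns a price interval on which purchase probabilities stay away from zero and one, and our results do not contradict it. Our lower bound uses their device of rotating the demand curve about the optimal price.

*Contextual Pricing with Unknown Price Sensitivity:* Javanmard and Nazerzadeh (2019) obtain square-root regret for log-concave noise of unknown scale. Xu and Wang (2021) prove an $\Omega(\sqrt T)$ bound for Gaussian noise, and they remove eigenvalue conditions when the noise is known. For a linear demand model, Chai et al. (2024) obtain dimension-free regret $\tilde O(\sqrt T)$ once $T>d^4$. Theirs is the closest precedent for a leading term free of $d$. We know of no earlier guarantee below $\sqrt T$ for binary feedback and a location–scale family that contains an uninformative optimal price.

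*Pricing with Strategic Buyers:* Amin et al. (2013, 2014) show how a seller can exploit a buyer's impatience. Haghtalab et al. (2022) develop delayed reaction into a general method. Golrezaei, Jaillet and Liang (2023) obtain $\tilde O(\sqrt T)$ regret for nonparametric noise by using uncensored bids. We take delay from this literature and rare random-price offers from GJM.

*Nonregular Estimation:* It is classical that endpoints can be estimated faster than $n^{-1/2}$ (Ibragimov and Has'minskii 1981), and that Hellinger moduli govern rates of estimation (Donoho and Liu 1991). Compton and Valiant (2025) give a recent treatment for location models. Up to constants, our $\omega(\varepsilon)$ is the largest Hellinger distance that a shift of $\varepsilon$ produces in one threshold query. Our calibration step uses the matching loss of Auer et al. (1995).

## 3. Model

We write $[N]=\{1,\dots,N\}$ and $(y)_+=\max\{y,0\}$. The indicator function is $\mathbb I(\cdot)$, and $\Pi_J$ is projection onto an interval $J$.

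In period $t$, a context $x_t$ is drawn independently from an unknown distribution $\mathcal D$ on the unit ball of $\mathbb R^d$. Buyer $i\in[N]$ has valuation
$$v_{it}=w_i(x_t)+\sigma z_{it},\qquad w_i(x)=\langle x,\beta_i\rangle .$$
The vectors $\beta_i$ and the scale $\sigma$ are unknown. The firm knows that $\|\beta_i\|\le B_p$, that $\sigma\in[\underline\sigma,\bar\sigma]$, and that $w_i(x_t)\in[\underline w,\bar w]$ almost surely. Here $0<\underline\sigma<\bar\sigma$ and $\underline w<\bar w\le B_p$.

The shocks $z_{it}$ are i.i.d. and independent of the contexts. Their known distribution $F$ has mean zero, support $[z_-,z_+]$, and a density $f$ that is continuous on this interval. Put $S=1-F$, $L=z_+-z_-$ and $B=\bar w+\bar\sigma z_+$.

**Assumption 1 (Log-concavity).** Both $F$ and $S$ are log-concave.

**Assumption 2 (Nonnegative Valuations and Interior Reserves).** We have $\underline w+\bar\sigma z_-\ge0$ and $(\bar w+\underline\sigma z_-)f(z_-)<\underline\sigma$.

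Assumption 1 is that of GJM. Assumption 2 guarantees two properties that their proofs also use: valuations lie in $[0,B]$, and the optimal reserve satisfies its first-order condition. Its second inequality is automatic when $f(z_-)=0$.

### 3.1. Auctions and Censored Feedback

Bids $b_{it}$ lie in $[0,M]$, where $M\ge B$. As in GJM, the firm makes one of two kinds of offer in each period.

- In a *lazy auction* with reserves $r_{it}\in[0,\infty]$, the highest bidder wins if he clears his reserve. He pays the larger of that reserve and the second-highest bid.
- In a *solo offer* to buyer $i$, that buyer receives the item at price $r_{it}\ge0$ if $b_{it}\ge r_{it}$. Other bids are ignored, and we set $r_{jt}=\infty$ for $j\ne i$.

A policy is *censored* if it uses past bids only through the bits $y_{it}=\mathbb I(b_{it}\ge r_{it})$. For $N=1$ this is the usual purchase feedback. CORP-II is censored for every $N$, because it learns only from the outcomes of solo offers.

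Throughout, $c$ and $C$ are positive constants that depend only on $F,\underline\sigma,\bar\sigma,\underline w,\bar w,B_p,M$. They may change from line to line. The constants $c_N$ and $C_N$ may also depend on $N$.

### 3.2. Benchmark and Regret

We use the benchmark of GJM. It knows the parameters, faces truthful buyers, and runs the lazy auction with reserves
$$r_i^\star(x)=\arg\max_r\; r\,S\big((r-w_i(x))/\sigma\big).$$
The regret $\mathrm{Reg}(T)$ is the benchmark's expected revenue over $T$ periods minus that of the policy.

### 3.3. Strategic Buyers

Each buyer discounts utility by $\gamma\in(0,1)$, and may know both the policy and the parameters. The firm's *pricing rule* in a period is its map from the current context and the current random coins to an offer.

A bid may depend on the contexts and pricing rules so far, the firm's past coins, the buyer's own valuations and past bids, and private randomness. It does not depend on the firm's current coins. It depends on rivals' past bids only through the pricing rules. The last restriction excludes direct retaliation among buyers, which the analysis of GJM also implicitly excludes. It is vacuous when $N=1$.

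Consider the deviation in which a buyer bids his valuation in one period, and afterwards acts as though he had submitted his original bid. A strategy profile is *admissible* if no such deviation raises any buyer's expected discounted utility. Every Nash equilibrium in the above strategies is admissible, and so is truthful bidding.

The *minimax regret* is the infimum over censored policies of the worst-case regret over parameters, context distributions and admissible profiles.

## 4. EPIC: An Edge-Probing Incentive-Aware Contextual Policy

EPIC maintains a reserve function $p_{ik}(x)$ for each buyer and a scale estimate $s_k$, where $k$ indexes episodes. Ordinary auctions tell the firm where each reserve sits in the noise distribution. That is, they let it estimate
$$\zeta_{ik}(x)=\frac{p_{ik}(x)-w_i(x)}{\sigma}.$$
Only the scalar $\sigma$ then remains unknown, and costly experiments are spent on it alone.

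We first fix the design constants. Let $m=S/f$ on $(z_-,z_+)$. By Lemma A.1, there is an interval $K=[\kappa_-,\kappa_+]$ with $z_-<\kappa_-<0<\kappa_+<z_+$ and
$$\bar w+\underline\sigma\kappa_-\le\underline\sigma\, m(\kappa_-),\qquad \bar\sigma\, m(\kappa_+)\le\underline w+\underline\sigma\kappa_+ .\tag{3}$$
Put $\bar m=m\circ\Pi_K$, which is Lipschitz. Choose $\eta\in(0,1/12]$ with $\eta\big(1+(\bar\sigma/\underline\sigma)\mathrm{Lip}(\bar m)\big)\le1$. Choose $\rho>0$ with $K':=[\kappa_--2\rho,\kappa_++2\rho]\subset(z_-,z_+)$.

For $j\ge0$, let $\Delta_j=2^{-j}\max\{\bar\sigma,\varepsilon_1\}$ and $\delta_j=2^{-j-1}\rho$. The probing location $u_j$ maximizes $A(u+\delta_j)-A(u-\delta_j)$ over
$$u\in[z_-,\kappa_--\rho]\cup[\kappa_++\rho,z_+].$$
Let $g_j$ be the maximum value, and let $\tau_j=\tfrac12\big(A(u_j+\delta_j)+A(u_j-\delta_j)\big)$.

Finally, let $G(z)=\int_{-\infty}^zF$ and $\Theta=\{(\alpha,\theta):0\le\alpha\le1/\underline\sigma,\ \|\theta\|\le B_p/\underline\sigma\}$.

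---

**Table 1: EPIC Policy**

*Initialization.* Set $p_{i1}\equiv0$ and $s_1=\underline\sigma$. Let $n_k=\lceil(1+\eta)^k\rceil$ and $J_k=\max\{j:\Delta_j\ge\varepsilon_{n_k}\}$. A *regular period* of episode $k$ is a lazy auction with reserves $p_{ik}(x_t)$. Each episode consists of the following steps.

1. *Calibration phase.* Run $n_k$ regular periods and record their bits.

2. *Waiting.* Run $n_k$ regular periods and discard their bits. Then, for each $i$, let $(\hat\alpha,\hat\theta)\in\Theta$ minimize the following sum over the calibration periods:
$$\sum_t\Big[G\big(\alpha p_{ik}(x_t)-\langle x_t,\theta\rangle\big)-(1-y_{it})\big(\alpha p_{ik}(x_t)-\langle x_t,\theta\rangle\big)\Big].$$
Set $\hat\zeta_{ik}(x)=\Pi_K\big(\hat\alpha p_{ik}(x)-\langle x,\hat\theta\rangle\big)$.

3. *Probing phase.* For each $j=0,\dots,J_k$ and each $s=s_k\pm2\Delta_j$, run the following test. Make $\nu_{jk}=\lceil48(J_k-j+1)/g_j^2\rceil$ solo offers to buyer 1 at prices
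$$\big(p_{1k}(x_t)+s\,(u_j-\hat\zeta_{1k}(x_t))\big)_+ .$$
Let $\hat F$ be the fraction of recorded rejections. Set $\chi_j^\pm=1$ if $u_j(\tau_j-\arcsin\sqrt{\hat F})>0$, and $\chi_j^\pm=-1$ otherwise.

4. *Waiting and updating.* Run $n_k$ regular periods and discard their bits. Then set
$$p_{i,k+1}(x)=(1-\eta)p_{ik}(x)+\eta\, s_k\, m(\hat\zeta_{ik}(x)),$$
$$s_{k+1}=\Pi_{[\underline\sigma,\bar\sigma]}\Big(s_k+\tfrac14\sum_{j=0}^{J_k}\Delta_j(\chi_j^++\chi_j^-)\Big).$$

*Audits.* In each period $t$, independently with probability $t^{-2}$, replace the planned offer by a solo offer to a uniformly chosen buyer at a uniform price in $[0,M]$. Record all bits of that period as zero.

---

Three features of the policy deserve comment.

- Calibration does not attempt to identify $(\beta_i,\sigma)$, which may be impossible from regular periods. It only predicts clearing probabilities at the reserves in use, and it does so by solving a convex program. This is why no eigenvalue condition appears.
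- If $s=\sigma$ and calibration is exact, each probe lands at the point $u_j$ of the noise distribution, whatever the context. If $s\ne\sigma$, all probes miss on the same side. Their outcomes can therefore be pooled across contexts.
- Every episode tests all resolutions $\Delta_j$, and the coarse tests are cheap. Errors from earlier episodes, including those caused by manipulation, are forgotten at a geometric rate.

### 4.1. Regret Bound of the EPIC Policy

**Theorem 4.1 (Regret Bound: Unknown Noise Scale).** *Under Assumptions 1 and 2, for all parameters, all context distributions, all admissible profiles and all $T\ge2$, EPIC satisfies*
$$\mathrm{Reg}(T)\le C\Big(\Psi(T)+Nd\log^2T+T_\gamma\log(2NT_\gamma)\Big).$$

The three terms pay for the unknown scale, the unknown preferences and strategic bidding, respectively. The last does not grow with $T$.

The proof is in Appendix A. We first show that audits and waiting make bids nearly truthful after a burn-in. We then track three errors, each of which contracts. The first is the distance of buyer 1's reserve from an interior price range, and it is driven only by calibration error. The second is the scale error, which is also driven by the first. The third is the reserve error, which is also driven by the second. Regret in regular periods is quadratic in the third.

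## 5. The Role of the Market Noise Distribution

The leading term of Theorem 4.1 cannot be reduced for any noise distribution.

**Theorem 5.1 (Regret Lower Bound).** *Under Assumptions 1 and 2, for all $N,d,T\ge1$ and every censored policy, some instance with truthful buyers has $\mathrm{Reg}(T)\ge c_N\Psi(T)$.*

The proof, in Appendix B, considers two demand curves that cross at an optimal price and whose scales differ by order $\varepsilon$. It shows that one unit of regret buys at most $O(\omega(\varepsilon)^2)$ units of information about which curve is true, wherever the firm experiments.

**Corollary 5.2 (Minimax Rates).** *For fixed $N$, $d$ and $\gamma$, the minimax regret is $\Theta(\Psi(T))$. Moreover:*

1. *If $f(z_-)+f(z_+)>0$, it is $\Theta(T^{1/3})$.*
2. *If $f(z)\propto(1-z^2)^{a-1}$ on $[-1,1]$ with $1\le a\le2$, it is $\Theta(T^{a/(a+2)})$.*
3. *It is $\Theta(\sqrt T)$ if $f^2/(FS)$ is bounded on $(z_-,z_+)$, and $o(\sqrt T)$ otherwise.*

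**Example 1 (Uniform Distributions).** Let one buyer have valuations uniform on $[w-\sigma,w+\sigma]$, with unknown $w\in[1.5,2.5]$ and $\sigma\in[1,1.2]$. Both assumptions hold. Through the optimal price of each interior instance passes a continuum of demand curves with different optimal prices, as in the argument of GJM. Nevertheless, the minimax regret is $\Theta(T^{1/3})$. CORP-II has regret $\Omega(\sqrt T)$ here, since it posts order $\sqrt T$ uniformly random prices.

**Remark 1.** Extreme prices are essential. Take the base instance of Appendix B, and confine reserves to a fixed compact subinterval of the interior of its valuation support. Then (9) holds with $\varepsilon^2$ in place of $\omega(\varepsilon)^2$, and taking $\varepsilon\asymp T^{-1/4}$ gives regret $\Omega(\sqrt T)$. This is the situation studied by Broder and Rusmevichientong (2012). The GJM model has no such restriction, and CORP-II itself posts prices throughout $[0,B]$.

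## 6. Conclusion

Uninformative prices force a firm to experiment, but the cost of experimenting depends on the behavior of the noise at the ends of its support. We determined this cost for censored policies and attained it against strategic buyers. The number of buyers, the dimension and the discount factor affect only lower-order terms of the upper bound.

We do not claim that those lower-order terms are optimal. The lower bound, like the one it replaces, concerns binary feedback and truthful buyers. For $N\ge2$, EPIC uses the clearing bits of losing bidders. The firm has these bits in the GJM model, but the allocation alone does not reveal them. Whether allocations suffice is left open, as is the case of optimal reserves at the bottom of the support.

---

## Appendix A. Proof of Theorem 4.1

We use five deterministic lemmas, which are proved in Appendix G.

**Lemma A.1 (Properties of the Noise).** *On $(z_-,z_+)$, the functions $f$ and $m$ are positive and locally Lipschitz, $m$ is nonincreasing, and $FS\le Lf$. An interval $K$ satisfying (3) exists.*

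**Lemma A.2 (Properties of the Modulus).** *Let $0<\varepsilon\le\varepsilon'$.*

(a) $\omega(\varepsilon')\le2(\varepsilon'/\varepsilon)\,\omega(\varepsilon)$.

(b) *If $\varepsilon'\le\Delta_0$, then $\omega(\varepsilon)^2\le C(\varepsilon/\varepsilon')\,\omega(\varepsilon')^2$. Consequently $c\varepsilon\le\omega(\varepsilon)\le C\sqrt\varepsilon$ on $(0,\Delta_0]$.*

(c) *For $1\le n\le T$, we have $\Psi(n)\le C(n/T)^{1/3}\Psi(T)$ and $cT^{1/3}\le\Psi(T)\le C\sqrt T$.*

**Lemma A.3 (The Reserve Update).** *Fix $w\in[\underline w,\bar w]$ and $\sigma,s\in[\underline\sigma,\bar\sigma]$. The map*
$$\Phi_s(p)=(1-\eta)p+\eta s\,\bar m\big((p-w)/\sigma\big)$$
*is $(1-\eta)$-Lipschitz on $\mathbb R$ and maps $w+\sigma K$ into itself. The function $R(r)=rS((r-w)/\sigma)$ has a unique maximizer $r^\star$. This maximizer lies in $w+\sigma K$ and is the fixed point of $\Phi_\sigma$.*

**Lemma A.4 (Revenue Loss).** *Fix a context and let buyers be truthful. Define the loss of an offer as the benchmark's expected revenue minus that of the offer.*

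(a) *A lazy auction with reserves $(r_i)$ has loss at most $C\max_i(r_i-r_i^\star)^2$.*

(b) *If all the $w_i$ are equal, every offer has loss at least $c_N\sum_i\min\{(r_i-r^\star)^2,1\}$.*

**Lemma A.5 (Cost of Probing).** *We have $g_j\ge c\,\omega(\delta_j)$ for all $j$. The probing phase of episode $k$ lasts at most $C\Psi(n_k)$ periods.*

It follows that episode $k$ has a deterministic length between $3n_k$ and $Cn_k$. Since $n_1=2$ and $n_{k+1}\le2n_k$, every period $t$ of episode $k$ satisfies
$$n_k\le\max\{t,2\}\le Cn_k.\tag{4}$$

The *truthful bit* of buyer $i$ in period $t$ indicates whether $v_{it}$ clears his planned reserve. For a random function $h$ of the context, let $\|h\|_{\mathcal D}$ be its $L^2(\mathcal D)$ norm, and put $\|h\|_*=(\mathbb E\|h\|_{\mathcal D}^2)^{1/2}$. The next three propositions are proved in Appendices D–F.

**Proposition A.6 (Nearly Truthful Bids).** *There is an index $k_0$ with $n_{k_0}\le CT_\gamma\log(2NT_\gamma)$ such that the following holds for $k\ge k_0$. With probability at least $1-C/n_k$, all recorded bits of episode $k$ equal the truthful bits. In each period $t$ of the episode, expected revenue is within $Ct^{-2}$ of that of the planned offer under truthful bidding.*

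**Proposition A.7 (Calibration Error).** *Let $\xi_{ik}=|\hat\zeta_{ik}-\Pi_K\zeta_{ik}|$ and $\lambda_k=\sqrt{d\log(n_k)/n_k}$. For $k\ge k_0$ and all $i$, we have $\|\xi_{ik}\|_*\le C\lambda_k$.*

**Proposition A.8 (Scale Error).** *For $k\ge k_0$,*
$$\|s_{k+1}-\sigma\|_*\le\tfrac{11}{12}\|s_k-\sigma\|_*+C\big(\varepsilon_{n_k}+\|\zeta_{1k}-\hat\zeta_{1k}\|_*+n_k^{-1/2}\big).$$

**Three error recursions.** Define
$$e_k^{\rm out}=\big\|\mathrm{dist}(p_{1k},\,w_1+\sigma K)\big\|_*,\qquad e_k^{\rm sc}=\|s_k-\sigma\|_*,\qquad e_k^{\rm res}=\big\|\max_i|p_{ik}-r_i^\star|\big\|_* .$$
All three are at most $C$, because $0\le p_{ik}\le\bar\sigma m(\kappa_-)$.

Fix a context and take $w=w_i(x)$ in Lemma A.3. Since $m$ is Lipschitz on $K$, we have $|p_{i,k+1}-\Phi_{s_k}(p_{ik})|\le C\xi_{ik}$. The map $\Phi_{s_k}$ is a contraction that preserves $w+\sigma K$, whatever the value of $s_k$. Hence
$$e_{k+1}^{\rm out}\le(1-\eta)e_k^{\rm out}+C\lambda_k.\tag{5}$$

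Next, $|\zeta_{1k}-\hat\zeta_{1k}|\le\xi_{1k}+\mathrm{dist}(p_{1k},w_1+\sigma K)/\sigma$. As $\eta\le1/12$, Proposition A.8 gives
$$e_{k+1}^{\rm sc}\le(1-\eta)e_k^{\rm sc}+C\big(\varepsilon_{n_k}+e_k^{\rm out}+\lambda_k\big).\tag{6}$$

Finally, $|\Phi_{s_k}(p)-r^\star|\le(1-\eta)|p-r^\star|+C|s_k-\sigma|$, and $\|\max_i\xi_{ik}\|_*\le C\sqrt N\lambda_k$. Therefore
$$e_{k+1}^{\rm res}\le(1-\eta)e_k^{\rm res}+C\big(e_k^{\rm sc}+\sqrt N\lambda_k\big).\tag{7}$$

**Summing the recursions.** Let $k_1$ be the episode containing $T$. All sums below run from $k_0$ to $k_1$, and are empty if $k_1<k_0$.

Suppose nonnegative sequences satisfy $X_{k+1}\le(1-\eta)X_k+Y_k$. By convexity, $X_{k+1}^2\le(1-\eta)X_k^2+Y_k^2/\eta$. Multiply by $(1+\eta)^{k+1}$ and sum. Since $(1+\eta)(1-\eta)<1$ and $n_k\asymp(1+\eta)^k$, we obtain
$$\sum n_kX_k^2\le C\Big(n_{k_0}X_{k_0}^2+\sum n_kY_k^2\Big).$$
Applying this to (5), (6) and (7) in turn yields
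$$\sum n_k(e_k^{\rm res})^2\le C\Big(n_{k_0}+\sum\Psi(n_k)+Nd\sum\log n_k\Big).\tag{8}$$
By (4), $n_{k_1}\le T$. Thus $\sum\log n_k\le C\log^2T$, and Lemma A.2(c) gives $\sum\Psi(n_k)\le C\Psi(T)$.

**Combining the bounds.** The periods before episode $k_0$ cost at most $Cn_{k_0}$. From then on, Proposition A.6 lets us evaluate planned offers under truthful bidding, at a total additional cost of at most $C$. Probing costs at most $B$ per period, and hence at most $C\Psi(T)$ in total by Lemma A.5.

In a regular period of episode $k$, the context and shocks are independent of the functions $p_{ik}$. By Lemma A.4(a), the expected loss is at most $C(e_k^{\rm res})^2$. Episode $k$ has $3n_k$ regular periods, so (8) completes the proof. ∎

## Appendix B. Proof of Theorem 5.1

**Two instances.** Let every context be the first coordinate vector, and let all buyers have the same mean valuation. In instance 0, the pair $(w^{(0)},\sigma^{(0)})$ is the center of $[\underline w,\bar w]\times[\underline\sigma,\bar\sigma]$. Write its optimal reserve as $r^{(0)}=w^{(0)}+\sigma^{(0)}\zeta_0$. By Lemma A.3, $\zeta_0\in K$ and $r^{(0)}=\sigma^{(0)}m(\zeta_0)>0$.

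Instance 1 has
$$\sigma^{(1)}=(1+\varepsilon)\sigma^{(0)},\qquad w^{(1)}=r^{(0)}-\sigma^{(1)}\zeta_0,\qquad \varepsilon=c_1\varepsilon_T .$$
Since $\varepsilon_T\le\varepsilon_1$, a small constant $c_1\le1$ keeps this instance in the parameter range for all $T$.

The function $r\mapsto\sigma^{(1)}\bar m\big((r-w^{(1)})/\sigma^{(1)}\big)-r$ is $C$-Lipschitz. It vanishes at the optimal reserve $r^{(1)}$ of instance 1, and it equals $\varepsilon r^{(0)}$ at $r^{(0)}$. Hence $|r^{(1)}-r^{(0)}|\ge c\varepsilon$.

**Information in one bit.** For a reserve $r$, put $\zeta=(r-w^{(0)})/\sigma^{(0)}$ and $\zeta'=(r-w^{(1)})/\sigma^{(1)}$. Then $\zeta-\zeta_0=(1+\varepsilon)(\zeta'-\zeta_0)$, so $\zeta'$ lies between $\zeta_0$ and $\zeta$. Let $\mathrm{kl}$ denote Bernoulli relative entropy. We claim that
$$\mathrm{kl}\big(F(\zeta),F(\zeta')\big)\le C\,\omega(\varepsilon)^2\min\{(r-r^{(0)})^2,1\}.\tag{9}$$

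If $\zeta'\notin(z_-,z_+)$, which includes $r=\infty$, the two probabilities are equal and the claim is trivial. Otherwise $|\zeta-\zeta'|=\varepsilon|\zeta'-\zeta_0|\le L\varepsilon$. For $r\ge r^{(0)}$, we have $F(\zeta')\ge F(\zeta_0)$ and $S(\zeta)\le S(\zeta')$. Using $\sqrt S=\cos A$, we get
$$\mathrm{kl}\big(F(\zeta),F(\zeta')\big)\le\frac{(S(\zeta')-S(\zeta))^2}{F(\zeta')S(\zeta')}\le\frac{4\big(\sqrt{S(\zeta')}-\sqrt{S(\zeta)}\big)^2}{F(\zeta_0)}\le C\big(A(\zeta)-A(\zeta')\big)^2 .$$
For $r<r^{(0)}$, the same bound follows by exchanging $F$ and $S$.

If $|r-r^{(0)}|\le\rho\underline\sigma$, both points lie in $K'$, where $A$ is Lipschitz. The last expression is then at most $C\varepsilon^2(r-r^{(0)})^2$, and $\varepsilon\le C\omega(\varepsilon)$. If $|r-r^{(0)}|>\rho\underline\sigma$, it is at most $C\omega(L\varepsilon)^2\le C\omega(\varepsilon)^2$. This proves (9).

**From information to regret.** Let $\mathbb P_0,\mathbb P_1$ be the laws of the offers and bits in the two instances, and let $\mathrm{Reg}_0,\mathrm{Reg}_1$ be the regrets. Given the past and the offer, the bits of a period are independent. The chain rule, (9) and Lemma A.4(b) therefore give
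$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C_N\,\omega(\varepsilon)^2\,\mathrm{Reg}_0\le C_N\,\mathrm{Reg}_0/\Psi(T).$$

Let $E$ be the event that $|r_{1t}-r^{(0)}|\ge|r^{(1)}-r^{(0)}|/2$ in at least $T/2$ periods. By Lemma A.4(b),
$$\mathrm{Reg}_0\ge c_NT\varepsilon^2\,\mathbb P_0(E),\qquad \mathrm{Reg}_1\ge c_NT\varepsilon^2\,\mathbb P_1(E^c).$$
The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that $\mathbb P_0(E)+\mathbb P_1(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$. Thus
$$\mathrm{Reg}_0+\mathrm{Reg}_1\ge c_N\Psi(T)\exp\big(-C_N\mathrm{Reg}_0/\Psi(T)\big).$$
Either $\mathrm{Reg}_0\ge\Psi(T)$, or the right side is at least $c_Ne^{-C_N}\Psi(T)$. ∎

## Appendix C. Proof of Corollary 5.2

The first claim follows from the two theorems, because $\Psi(T)\ge cT^{1/3}$.

For item 1, small $\varepsilon$ satisfy
$$\omega(\varepsilon)\ge\max\Big\{\sqrt{F(z_-+\varepsilon)},\sqrt{S(z_+-\varepsilon)}\Big\}\ge c\sqrt\varepsilon .$$
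By Lemma A.2(b), $\omega(\varepsilon)\asymp\sqrt\varepsilon$, and (2) gives $\Psi(T)\asymp T^{1/3}$.

For item 2, the density is log-concave, so Assumption 1 holds. We have $A'=f/(2\sqrt{FS})\asymp(1-|z|)^{a/2-1}$. Hence $\omega(\varepsilon)\asymp\varepsilon^{a/2}$, $\varepsilon_T\asymp T^{-1/(a+2)}$ and $\Psi(T)\asymp T^{a/(a+2)}$.

For item 3, note that $\omega(\varepsilon)/\varepsilon\le\sup A'$, while $\liminf_{\varepsilon\to0}\omega(\varepsilon)/\varepsilon\ge A'(z)$ for every interior $z$. Therefore $\Psi(T)/\sqrt T=\varepsilon_T/\omega(\varepsilon_T)\to1/\sup A'$. ∎

## Appendix D. Proof of Proposition A.6

Fix a buyer $i$ and a period $t$ in episode $k$. Couple the original play with the deviation of Section 3.3, using the same contexts, valuations and random coins.

The bits of period $t$ are either discarded or left unused for at least $n_k$ further periods. By induction, pricing rules and bids agree in the two plays in periods $t+1,\dots,t+n_k$. In each later period, the buyer's two utilities differ by at most $2M$.

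In period $t$, truthful bidding is weakly better under every offer. With probability $1/(Nt^2)$ there is an audit addressed to buyer $i$. In that case, averaging over the price, truthful bidding gains $(b_{it}-v_{it})^2/(2M)$. Admissibility now implies
$$\mathbb E(b_{it}-v_{it})^2\le4M^2Nt^2\,T_\gamma\,\gamma^{n_k}.$$

Let $k_0$ be the first index with $n_{k_0}\ge C_1T_\gamma\log(2NT_\gamma)$, and put $h_t=(Nt)^{-2}$. We have $\gamma^{n_k}\le e^{-n_k/T_\gamma}$ and $t\le Cn_k$. For a large enough constant $C_1$, the last display is therefore at most $h_t^3$ whenever $k\ge k_0$. By Markov's inequality, $\mathbb P(|b_{it}-v_{it}|>h_t)\le h_t$.

Call period $t$ *clean* if all of the following hold:

- It is not audited.
- Every bid is within $h_t$ of the corresponding valuation.
- Every valuation is more than $2h_t$ away from its planned reserve and from every other valuation.

Given the past and $x_t$, the valuations are independent and have bounded densities. A period thus fails to be clean with probability at most $t^{-2}+CN^2h_t\le Ct^{-2}$.

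In a clean period, the bits and the winner are those of truthful bidding, and the payment differs by at most $h_t$. This proves the claim about revenue. Summing $Ct^{-2}$ over the episode and using (4) proves the claim about bits. ∎

## Appendix E. Proof of Proposition A.7

Since $\xi_{ik}\le L$, Proposition A.6 lets us replace the recorded bits by the truthful bits, at a cost of $C/n_k$ in $\|\xi_{ik}\|_*^2$. Condition on the history before the episode, and drop the indices $i$ and $k$. The $n$ calibration pairs $(x,y)$ are then i.i.d., with $\mathbb E[1-y\mid x]=F(\zeta(x))$.

For $\vartheta=(\alpha,\theta)\in\Theta$, put $h=\alpha p(x)-\langle x,\theta\rangle-\zeta(x)$, so that $|h|\le C$. Relative to the true parameter $(1/\sigma,\beta/\sigma)\in\Theta$, the excess loss on one sample is
$$Z_\vartheta=Q_\vartheta+\big(F(\zeta)-(1-y)\big)h,\qquad Q_\vartheta=\int_0^h\big(F(\zeta+u)-F(\zeta)\big)\,du\ge0 .$$
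Thus $\mathbb E[Z_\vartheta\mid x]=Q_\vartheta$ and $\mathbb E[Z_\vartheta^2\mid x]=Q_\vartheta^2+F(\zeta)S(\zeta)h^2$.

We claim that $F(\zeta)S(\zeta)h^2\le CQ_\vartheta$. This is trivial unless $\zeta\in(z_-,z_+)$. In that case, Lemma A.1 gives $f/S\ge F(\zeta)/L$ on $[\zeta,z_+)$. Hence, for $0\le u\le C$,
$$F(\zeta+u)-F(\zeta)\ge S(\zeta)\big(1-e^{-uF(\zeta)/L}\big)\ge c\,F(\zeta)S(\zeta)\,u .$$
The case $u<0$ is symmetric, and integration proves the claim. We conclude that $|Z_\vartheta|\le C$ and $\mathbb EZ_\vartheta^2\le C\,\mathbb EZ_\vartheta$.

Let $\bar Z_\vartheta$ be the sample mean. For fixed $\vartheta$ and $\ell>0$, Bernstein's inequality gives $\mathbb EZ_\vartheta\le2\bar Z_\vartheta+C\ell/n$ with probability at least $1-e^{-\ell}$. Take a union bound over a $1/n$-net of $\Theta$ with at most $(Cn)^{d+1}$ points. Since $Z_\vartheta$ is $C$-Lipschitz in $\vartheta$ and the minimizer has $\bar Z_{\hat\vartheta}\le0$, we get
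$$\int Q_{\hat\vartheta}\,d\mathcal D\le C(d\log n+\ell)/n$$
with probability at least $1-e^{-\ell}$. Integrating the tail gives $\mathbb E\int Q_{\hat\vartheta}\,d\mathcal D\le Cd\log(n)/n$.

Finally, $F$ is monotone and Lipschitz, and $f\ge c$ on $K$. Therefore
$$Q_\vartheta\ge\frac{(F(\zeta+h)-F(\zeta))^2}{2\|f\|_\infty}\ge c\,\big(\Pi_K(\zeta+h)-\Pi_K\zeta\big)^2 .$$
At $\vartheta=\hat\vartheta$, the right side is $c\,\xi^2$. ∎

## Appendix F. Proof of Proposition A.8

By Proposition A.6, we may replace the probing bits by the truthful bits, at a cost of $Cn_k^{-1/2}$. Write $J=J_k$, so that $\varepsilon_{n_k}\le\Delta_J<2\varepsilon_{n_k}$. Put $e=\zeta_{1k}-\hat\zeta_{1k}$.

We will use the following inequality. For $0\le\phi\le\phi'\le\pi/2$,
$$\phi'-\phi\le(\sin\phi'-\sin\phi)+(\cos\phi-\cos\phi').\tag{10}$$
It holds because $\sin+\cos\ge1$ on $[0,\pi/2]$.

Say that a level-$j$ test at $s$ *errs* if $|\sigma-s|\ge\Delta_j$ and its output differs from $\mathrm{sign}(\sigma-s)$.

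**Step 1: One test.** Condition on the history before the probing phase. We show that, for a small constant $c_0$, the test errs with probability at most $16^{-(J-j)}$ whenever $\|e\|_{\mathcal D}\le c_0\Delta_j$.

A probe at context $x$ is rejected with probability $F(U(x))$, where
$$U(x)=u_j+(s/\sigma-1)\big(u_j-\hat\zeta_{1k}(x)\big)+e(x).$$
Replacing a negative price by zero does not change this probability, since valuations are nonnegative.

Suppose $|\sigma-s|\ge\Delta_j$. Because $\hat\zeta_{1k}\in K$, the middle term has magnitude at least $\rho\Delta_j/\bar\sigma\ge2\delta_j$. Its sign is that of $u_j(s-\sigma)$ for every $x$. Assume this sign is positive, the other case being symmetric. The test is then correct if $\arcsin\sqrt{\hat F}>\tau_j$.

Put $A_+=A(u_j+\delta_j)$ and $\psi(x)=2\omega(\delta_j)|e(x)|/\delta_j$. If $|e(x)|\le\delta_j$, then $A(U(x))\ge A_+$. Otherwise $A(U(x))\ge A_+-\omega(|e(x)|)$. By Lemma A.2(a), in both cases
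$$A(U(x))\ge A_+-\psi(x).$$

The rejections in the test are i.i.d. with mean $\bar F=\int F(U)\,d\mathcal D$. Let $\bar A=\arcsin\sqrt{\bar F}$. The triangle inequality in $L^2(\mathcal D)$ gives
$$\sin\bar A=\|\sin A(U)\|_{\mathcal D}\ge\sin A_+-\|\psi\|_{\mathcal D},\qquad \cos\bar A=\|\cos A(U)\|_{\mathcal D}\le\cos A_++\|\psi\|_{\mathcal D}.$$
By (10), $\bar A\ge A_+-2\|\psi\|_{\mathcal D}$. Now $A_+=\tau_j+g_j/2$, the ratio $\Delta_j/\delta_j$ is constant, and $\omega(\delta_j)\le Cg_j$ by Lemma A.5. For small $c_0$, it follows that $\bar A\ge\tau_j+g_j/4$.

Jensen's inequality gives $\mathrm{kl}(\sin^2\phi,\sin^2\phi')\ge-2\log\cos(\phi-\phi')\ge(\phi-\phi')^2$. By the Chernoff bound, the error probability is at most
$$\exp(-\nu_{jk}g_j^2/16)\le e^{-3(J-j+1)}\le16^{-(J-j)}.$$

**Step 2: Combining the tests.** Suppose first that no test errs. By symmetry, assume $D=\sigma-s_k\ge0$. Then $\chi_j^-=1$ for all $j$. Moreover, $\chi_j^+=-1$ if $D\le\Delta_j$, and $\chi_j^+=1$ if $D\ge3\Delta_j$.

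The step added to $s_k$ is therefore nonnegative and at most $\frac12\sum_{j:\Delta_j<D}\Delta_j\le D$. If $D\ge3\Delta_J$, then since $D\le\Delta_0$, some $j\le J$ has $D/6<\Delta_j\le D/3$. The step is then at least $D/12$. Whether or not $D\ge3\Delta_J$, the new error is at most $\frac{11}{12}D+\Delta_J$.

In general, let $E_j$ be the event that a level-$j$ test errs. Correcting that level changes the step by at most $\Delta_j$, and projection cannot increase the error. Hence
$$|s_{k+1}-\sigma|\le\tfrac{11}{12}|s_k-\sigma|+\Delta_J+\sum_{j\le J}\Delta_j\,\mathbb I(E_j).$$
The levels with $c_0\Delta_j<\|e\|_{\mathcal D}$ contribute at most $2\|e\|_{\mathcal D}/c_0$ to the sum. By Step 1, the contribution of the remaining levels has $L^2$ norm at most
$$\sum_{j\le J}\Delta_j\sqrt{2\cdot16^{-(J-j)}}\le3\Delta_J .$$
Minkowski's inequality completes the proof. ∎

## Appendix G. Proof of Technical Lemmas

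### G.1. Proof of Lemma A.1

By Assumption 1, $f/F$ is nonincreasing and $f/S$ is nondecreasing. So, for $z_-<z\le z'<z_+$,
$$f(z)\frac{S(z')}{S(z)}\le f(z')\le f(z)\frac{F(z')}{F(z)}.\tag{11}$$
If $f(z)=0$, then $f$ vanishes to the right of $z$, which contradicts $z<z_+$. Thus $f>0$ in the interior, and $m$ is nonincreasing. Since $F$ and $S$ are Lipschitz, (11) shows that $f$ is locally Lipschitz, and hence so is $m$.

Integrating the upper bound in (11) over $z'$ gives $F(z)S(z)\le(z_+-z)f(z)\le Lf(z)$. In particular, $m(z)\to0$ as $z\uparrow z_+$. The second inequality in (3) therefore holds for $\kappa_+$ near $z_+$.

As $z\downarrow z_-$, we have $m(z)\to1/f(z_-)\in(0,\infty]$. By Assumption 2, the first inequality in (3) holds for $\kappa_-$ near $z_-$. ∎

### G.2. Proof of Lemma A.2

(a) The function $\omega$ is nondecreasing and subadditive, so $\omega(\varepsilon')\le\lceil\varepsilon'/\varepsilon\rceil\omega(\varepsilon)$. Taking $\varepsilon'=\Delta_0$ also gives $\omega(\varepsilon)\ge c\varepsilon$ on $(0,\Delta_0]$.

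(b) It suffices to treat $\varepsilon'\le\min\{\Delta_0,1/(4\|f\|_\infty)\}$. Larger $\varepsilon'\le\Delta_0$ then follow from monotonicity, after enlarging $C$.

By (10), it is enough to bound the increments of $\sqrt S$ and $\sqrt F$ over intervals of length $\varepsilon$. We treat $\sqrt S$, and reflection gives the same bound for $\sqrt F$. Fix $z$, and put
$$D=S(z-\varepsilon)-S(z),\qquad D'=S(z-\varepsilon')-S(z).$$
We may assume $D>0$. The squared increment $\big(\sqrt{S(z-\varepsilon)}-\sqrt{S(z)}\big)^2$ is at most $D^2/(S(z)+D)$.

If $F(z-\varepsilon')<1/4$, then $S(z)\ge1/2$. The squared increment is then at most $C\varepsilon^2\le C(\varepsilon/\varepsilon')\omega(\varepsilon')^2$.

Otherwise, (11) gives $f(z-t\varepsilon)\le4f(z-t\varepsilon')$ for almost every $t\in[0,1]$. Integrating over $t$ gives $D\le4(\varepsilon/\varepsilon')D'$. Since also $D\le D'$,
$$\frac{D^2}{S(z)+D}\le\frac{4\varepsilon}{\varepsilon'}\cdot\frac{D'^2}{S(z)+D'}\le\frac{16\varepsilon}{\varepsilon'}\Big(\sqrt{S(z-\varepsilon')}-\sqrt{S(z)}\Big)^2\le\frac{16\varepsilon}{\varepsilon'}\,\omega(\varepsilon')^2 .$$
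This proves the first claim in (b). Taking $\varepsilon'=\Delta_0$ gives $\omega(\varepsilon)\le C\sqrt\varepsilon$.

(c) Let $\mu=\omega(\varepsilon_n)/\omega(\varepsilon_T)$, so that $\mu^2=\Psi(T)/\Psi(n)$. By (2) and part (b),
$$\sqrt{T/n}=\mu\,\varepsilon_n/\varepsilon_T\le C\mu^3 .$$
This is the first claim, and $n=1$ gives $\Psi(T)\ge cT^{1/3}$. Finally, $\Psi(T)/\sqrt T=\varepsilon_T/\omega(\varepsilon_T)\le C$. ∎

### G.3. Proof of Lemma A.3

By the monotonicity of $\bar m$ and the choice of $\eta$, the difference quotients of $\Phi_s$ lie in $[0,1-\eta]$. By (3),
$$s\,m(\kappa_-)\ge w+\sigma\kappa_-,\qquad s\,m(\kappa_+)\le w+\sigma\kappa_+ .$$
So the nondecreasing map $\Phi_s$ moves neither endpoint of $w+\sigma K$ outward, and it preserves this interval. In particular, the fixed point $r^\star$ of $\Phi_\sigma$ lies in the interval and solves $r^\star=\sigma m((r^\star-w)/\sigma)$.

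For $\zeta=(r-w)/\sigma\in(z_-,z_+)$,
$$R'(r)=\frac{f(\zeta)}{\sigma}\big(\sigma m(\zeta)-r\big).\tag{12}$$
The last factor vanishes at $r^\star$ and has difference quotients at most $-1$. Also, $R(r)=r$ below the support and $R(r)=0$ above it. Thus $r^\star$ is the unique maximizer. ∎

### G.4. Proof of Lemma A.4

We use the decomposition of GJM. Let $S_i(r)=\mathbb P(v_i\ge r)$ and $R_i(r)=rS_i(r)$. Let $H_i$ be the distribution function of the highest competing valuation, taken to be zero when $N=1$. The revenue of the lazy auction is $\sum_iW_i(r_i)$, where
$$W_i(r)=H_i(r)R_i(r)+\int_{(r,\infty)}R_i\,dH_i .$$
Each $W_i$ is Lipschitz on $[0,\infty)$, with $W_i'=H_iR_i'$ almost everywhere. By (12), it is nondecreasing before $r_i^\star$ and nonincreasing afterwards.

When $|r-r_i^\star|\le\rho\underline\sigma$, the point $(r-w_i)/\sigma$ lies in $K'$. On this range, Lemma A.1 and (12) give
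$$c\le S_i(r)\le1-c,\qquad c|r-r_i^\star|\le|R_i'(r)|\le C|r-r_i^\star|.\tag{13}$$

(a) Let $\pi_i$ be the probability that buyer $i$ has the highest valuation. Then $H_i(r)S_i(r)\le\pi_i$ for all $r$. On the range of (13), integration gives
$$W_i(r_i^\star)-W_i(r)\le C\pi_i(r-r_i^\star)^2 .$$
Outside that range, the same bound follows from $0\le W_i\le B\pi_i$. Summing over $i$ and using $\sum_i\pi_i=1$ proves (a).

(b) With identical buyers, $H_i=(1-S_i)^{N-1}\ge c_N$ on the range of (13). Integration and the monotonicity of $W_i$ on each side of $r^\star$ prove the claim for lazy auctions.

If $N=1$, a solo offer is a lazy auction. If $N\ge2$, a solo offer earns at most $R(r^\star)$. The benchmark earns at least
$$r^\star\big(1-F(\zeta^\star)^2\big)=R(r^\star)\big(1+F(\zeta^\star)\big),\qquad \zeta^\star=(r^\star-w)/\sigma\in K .$$
The loss is therefore at least a positive constant, which proves (b). ∎

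### G.5. Proof of Lemma A.5

Let $g(u)=A(u+\delta_j)-A(u-\delta_j)$. Since $A$ is nondecreasing and is constant on each side of the support,
$$\omega(\delta_j)\le\sup_{u\in\mathbb R}g(u)=\max_{u\in[z_-,z_+]}g(u).$$
On $K'$, the derivative $A'$ lies between two positive constants. So for $u\in(\kappa_--\rho,\kappa_++\rho)$,
$$g(u)\le C\delta_j\le Cg(\kappa_++\rho)\le Cg_j .$$
At all other points of $[z_-,z_+]$, we have $g(u)\le g_j$ by definition. Hence $g_j\ge c\,\omega(\delta_j)$.

The ratio $\Delta_j/\delta_j$ is constant, so Lemma A.2(a) gives $g_j\ge c\,\omega(\Delta_j)$. Since $\Delta_j\ge2^{J_k-j}\varepsilon_{n_k}$, Lemma A.2(b) then gives $g_j^{-2}\le C\,2^{-(J_k-j)}\Psi(n_k)$. As $g_j\le\pi/2$, rounding up changes $\nu_{jk}$ by at most a constant factor. The probing phase therefore has length
$$2\sum_{j=0}^{J_k}\nu_{jk}\le C\,\Psi(n_k)\sum_{\ell\ge0}(\ell+1)2^{-\ell}\le C\,\Psi(n_k).\qquad∎$$
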